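\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\title[The Inverse Problem of Two-Factor Irreversible Investment]{On the Inverse Problem of Irreversible Investment with Two-Factor Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a firm that can pay a sunk cost to build a plant for two products. The prices are geometric Brownian motions with positive volatilities, drifts below a positive discount rate, and correlation strictly between $-1$ and $1$. The firm invests when the prices reach a convex curve, and we ask what this curve reveals about the model. With one product, the investment threshold confounds all parameters. With two products, we prove that any arc of the curve determines both drifts, both volatilities, the correlation, the discount rate and the two ratios of output to cost, up to the choice of the unit of time. The proof rests on the behavior of the curve at the axes. We compute its slopes there, and we show that its expansion always contains a singular term, namely an explicit power times a half-integer power of the logarithm.
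\end{abstract}

\maketitle

\section{Introduction}
In this paper, we ask how much can be learned about a firm from its investment rule. The firm may pay a cost $I$ once, and it then sells two products forever at rates $Q_1$ and $Q_2$. It therefore solves
\begin{equation}\label{eq:intro}
V(x,y)=\sup_{\tau}\E\Bigl[e^{-r\tau}\Bigl(\frac{Q_1X^x_\tau}{r-\alpha_1}+\frac{Q_2Y^y_\tau}{r-\alpha_2}-I\Bigr)\Bigr],
\end{equation}
where the prices $X$ and $Y$ are geometric Brownian motions with drifts $\alpha_i<r$, volatilities $\sigma_i>0$ and correlation $\rho\in(-1,1)$. The firm invests as soon as $Y_t\geq b(X_t)$, where $b$ is a convex curve that joins a point $(0,y^*)$ to a point $(x^*,0)$.

Problems of this type go back to McDonald and Siegel \cite{MS} (cf.\ Dixit and Pindyck \cite{DP}). Problem \eqref{eq:intro} was introduced by Compernolle et al.\ \cite{Com}. For independent prices, Dammann and Ferrari \cite{DF} characterize $b$ by a nonlinear integral equation, and Christensen and Salminen \cite{CS} do so for a related problem with several cost factors. Dammann and Ferrari also study comparative statics. In their computations the boundary rises with a volatility, falls with a drift and rises with the discount rate.

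It is natural to ask whether these effects can cancel. In the one-product benchmarks of \cite{DF} they can. There the rule is a single number, and a high threshold may be due to high volatility, low growth, impatience or high cost. We show that with two products the effects never cancel, except under a change of the unit of time. More precisely, \emph{any arc of $b$ in the open quadrant determines the seven numbers}
\begin{equation}\label{eq:Theta}
\Theta:=\Bigl(\frac{\alpha_1}{r},\ \frac{\alpha_2}{r},\ \frac{\sigma_1^2}{r},\ \frac{\sigma_2^2}{r},\ \rho,\ \frac{Q_1}{rI},\ \frac{Q_2}{rI}\Bigr)
\end{equation}
(cf.\ Theorem \ref{thm:main}). This cannot be improved, since $b$ depends on the parameters only through $\Theta$. In particular, an observer who knows an arc of the boundary and the ratio $Q_1/I$ knows the firm's discount rate and all of its beliefs about prices.

The inverse results in optimal stopping that we know of concern one-dimensional diffusions. The closest is due to Alfonsi and Jourdain \cite{AJ}. They recover a local volatility from the exercise thresholds of perpetual options for all strikes, given the interest and dividend rates. Ekstr\"om and Hobson \cite{EH}, Hobson and Klimmek \cite{HK} and Klimmek \cite{Kl} recover a diffusion from the values, or the values and thresholds, of a family of stopping problems. Kruse and Strack \cite{KS} take the diffusion as known and recover a time-dependent transfer. Here only one stopping problem is observed, its value is not, and the dynamics, the discount rate and the coefficients of the payoff are all unknown.

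The information is extracted at the ends of the curve. We compute the slopes $b'(0+)$ and $b'(x^*-)$ (cf.\ Proposition \ref{prop:slope}). We then prove that, as $x\downarrow0$, $b(x)$ is a finite sum of powers of $x$ plus a term equivalent to
\[
C\,x^{p_1}\,|\log x|^{-j-1/2},\qquad C\neq0,\quad j\in\{0,1,2,\dots\},
\]
with an explicit exponent $p_1>1$ (cf.\ Theorem \ref{thm:asym}). This term corresponds to a branch point at $p_1$ of a Laplace transform of the boundary. The nonlinearity of the problem repeats the branch point at $p_1+1$, and the factor that relates the two encodes the generator of the prices. The main difficulty is to show that the singular term is present for all admissible parameters, without exceptions.

Our method combines ideas from several sources. We start from the Martin kernel equation of Christensen et al.\ \cite{CCMS}, which we use with complex exponents and on an unbounded region. We continue it analytically as in the kernel method for processes in a quadrant (cf.\ Fayolle et al.\ \cite{FIM}). In that linear setting, Dai and Miyazawa \cite{DM} obtain half-integer corrections to exponential tails from the extreme points of an ellipse, as we do. Our equation is nonlinear, and its unknown is the domain. For the endpoint behavior of another two-dimensional exercise boundary, that of the perpetual Heston put, we refer to Kim et al.\ \cite{KJO}.

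Section \ref{sec:problem} formulates the problem, and Section \ref{sec:bench} recalls the one-product case. In Section \ref{sec:transform} we continue the transform of the boundary, and in Section \ref{sec:axes} we study the boundary near the axes. Section \ref{sec:ident} contains the identification theorem, and Section \ref{sec:concl} concludes. Three technical proofs are deferred to the Appendices.

\section{The Inverse Investment Problem}\label{sec:problem}
Let $W^X$ and $W^Y$ be the components of a two-dimensional Brownian motion with unit variances and correlation $\rho$. Let $\mathcal T$ be the set of stopping times of its augmented filtration. For $x,y\in\R_+:=[0,\infty)$, the prices solve
\[
\begin{cases}
dX^x_t=\alpha_1X^x_t\,dt+\sigma_1X^x_t\,dW^X_t, & X^x_0=x,\\
dY^y_t=\alpha_2Y^y_t\,dt+\sigma_2Y^y_t\,dW^Y_t, & Y^y_0=y.
\end{cases}
\]
The following \textbf{standing assumption} is in force for every two-product model in this paper. The case $\rho=0$ is the setting of \cite{DF}.
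\begin{assumption}\label{ass}
The constants $r,\sigma_1,\sigma_2,Q_1,Q_2,I$ are positive, $r>\alpha_1\vee\alpha_2$, and $|\rho|<1$.
\end{assumption}
With $\delta_i:=r-\alpha_i$, we set
\[
F(x,y):=\frac{Q_1x}{\delta_1}+\frac{Q_2y}{\delta_2}-I,\qquad V(x,y):=\sup_{\tau\in\mathcal T}\E\bigl[e^{-r\tau}F(X^x_\tau,Y^y_\tau)\one_{\{\tau<\infty\}}\bigr].
\]
The stopping region and the optimal boundary are
\[
\mathcal S:=\{(x,y)\in\R_+^2:\ V(x,y)=F(x,y)\},\qquad b(x):=\inf\{y\geq0:\ (x,y)\in\mathcal S\}.
\]
Dividing the payoff by $I$ and measuring time in units of $1/r$ shows that $b$ is a function of the vector $\Theta$ in \eqref{eq:Theta}. The \emph{inverse investment problem} is to decide whether $b$ determines $\Theta$.

\section{The One-Product Benchmarks}\label{sec:bench}
Put $\mu_i:=\alpha_i-\frac12\sigma_i^2$ and
\[
P(\beta,\eta):=r-\mu_1\beta-\mu_2\eta-\tfrac12\bigl(\sigma_1^2\beta^2+2\rho\sigma_1\sigma_2\beta\eta+\sigma_2^2\eta^2\bigr).
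\]
If $\mathcal L$ is the generator of $(X,Y)$, then $(r-\mathcal L)x^\beta y^\eta=P(\beta,\eta)x^\beta y^\eta$. The real zeros of $P$ form an ellipse $\mathcal E$. The points $(0,0)$, $(1,0)$ and $(0,1)$ lie strictly inside $\mathcal E$, since $P$ takes the values $r$, $\delta_1$ and $\delta_2$ there. For $j=0,1$, we let $-m_j$ be the negative root of $P(j,\cdot)$, and $-n_j$ the negative root of $P(\cdot,j)$.

On the axes the problem is classical (cf.\ \cite[Section 3]{DF}). Let $\beta_1>1$ be the positive root of $P(\cdot,0)$. Then $V(x,0)=F(x,0)$ exactly when $x\geq x^*:=\frac{\beta_1}{\beta_1-1}\frac{\delta_1I}{Q_1}$. Below $x^*$, the function $V(\cdot,0)$ is a positive multiple of $x^{\beta_1}$, and it is $C^1$ at $x^*$. The same holds for $V(0,\cdot)$, with a threshold $y^*$. Evaluating $P(\beta,0)=r(1-\beta/\beta_1)(1+\beta/n_0)$ at $\beta=1$, and arguing symmetrically for $y^*$, we find
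\begin{equation}\label{eq:thresholds}
a_1:=\frac{Q_1x^*}{rI}=1+\frac1{n_0},\qquad a_2:=\frac{Q_2y^*}{rI}=1+\frac1{m_0}.
\end{equation}
Even if $r$, $I$ and $Q_1$ are known, the threshold $x^*$ thus reveals only one linear relation between $\alpha_1$ and $\sigma_1^2$, namely $P(-n_0,0)=0$.

\subsection*{The Lower Branch of the Ellipse}
Let $(c_1,c_2)$ be the center of $\mathcal E$, that is, the maximum point of $P$ on $\R^2$. Define
\begin{equation}\label{eq:p}
R_i:=\frac1{\sigma_i}\sqrt{\frac{2P(c_1,c_2)}{1-\rho^2}},\qquad p_i:=c_i+R_i,\qquad i=1,2.
\end{equation}
In the variables $z=(\beta-c_1)/R_1$ and $z'=(\eta-c_2)/R_2$, the equation $P=0$ reads
\begin{equation}\label{eq:normal}
z^2+2\rho zz'+z'^2=1-\rho^2.
\end{equation}
Hence $\mathcal E$ projects onto $[c_i-R_i,p_i]$ on the $i$-th axis, and $c_i-R_i<0<1<p_i$. With the principal square root, the function
\[
\eta_-(\beta):=c_2-R_2\Bigl(\rho z+\sqrt{1-\rho^2}\sqrt{1-z^2}\Bigr)
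\]
is holomorphic outside $(-\infty,c_1-R_1]\cup[p_1,\infty)$, and it solves $P(\beta,\eta_-(\beta))=0$. On $(c_1-R_1,p_1)$ it is real and convex, with $\eta_-(0)=-m_0$ and $\eta_-(1)=-m_1$. We define $\beta_-(\eta)$ symmetrically.

\begin{lemma}\label{lem:root}
The function $\eta_-$ has the following properties.
\begin{enumerate}[(i)]
\item $\Re\eta_-(\beta)\leq c_2-\rho R_2\Re z$. If $|\Re z|<1$, then $\Re\eta_-(\beta)\leq\eta_-(\Re\beta)$.
\item If $|\Im\beta|\to\infty$ with $\Re\beta$ bounded, then $\Re\eta_-(\beta)\to-\infty$ and $\eta_-(\beta)=O(|\beta|)$.
\item If $\beta\notin\R$, then $\eta_-(\beta)\notin[0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number $\Re\sqrt{1-z^2}$ is nonnegative, and its square is at least $\Re(1-z^2)=1-(\Re z)^2+(\Im z)^2$. This gives (i) and (ii). For (iii), suppose that $z'=(\eta_-(\beta)-c_2)/R_2$ is real. Since $z$ is a nonreal root of \eqref{eq:normal}, we have $|z'|>1$ and $\Re z=-\rho z'$. By (i), $z'\leq\rho^2z'$. Hence $z'<-1$, and $\eta_-(\beta)<c_2-R_2<0$.
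\end{proof}

Near the cut $[p_1,\infty)$ we write $\eta_-(\beta)=\varphi(\sqrt{p_1-\beta})$, where
\[
\varphi(\zeta):=c_2-\rho R_2\Bigl(1-\frac{\zeta^2}{R_1}\Bigr)-\frac{R_2}{R_1}\sqrt{1-\rho^2}\;\zeta\sqrt{2R_1-\zeta^2}.
\]
This function is holomorphic near the imaginary axis, with $\varphi(0)<p_2$ and $\varphi'(0)\neq0$. If $\zeta\neq0$ is imaginary, then $\varphi(\zeta)$ and $\varphi(-\zeta)$ are the two roots of $P(p_1-\zeta^2,\cdot)$, and they are distinct and nonreal.

\section{On the Laplace Transform of the Optimal Boundary}\label{sec:transform}
We pass to the logarithmic prices $s=\log(x/x^*)$ and $w=\log(y/y^*)$, and we set
\[
u(s,w):=\frac{(V-F)(x^*e^s,y^*e^w)}{rI},\qquad f(s,w):=1-a_1e^s-a_2e^w,\qquad \Omega:=\{u>0\}.
\]
The next proposition collects the regularity that we need, and it is proved in Appendix \ref{app:reg}. For $\rho=0$, parts (i) and (ii) are essentially contained in \cite{Com,DF}.

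\begin{proposition}\label{prop:reg}
The following statements hold.
\begin{enumerate}[(i)]
\item The boundary $b$ is convex and continuous. It decreases strictly from $y^*$ to $0$ on $[0,x^*]$ and vanishes afterwards. Thus $h(s):=\log\bigl(b(x^*e^s)/y^*\bigr)$ is a decreasing bijection of $(-\infty,0)$, and $\Omega=\{(s,w):s<0,\ w<h(s)\}$.
\item The function $u$ belongs to $W^{2,\infty}(\R^2)$, and $P(\partial_s,\partial_w)u=f\one_\Omega$ a.e.
\item The function $h$ is real-analytic, each of its derivatives is bounded on $(-\infty,-1]$, and $h(s)=O(e^{s/2})$ as $s\to-\infty$.
\end{enumerate}
\end{proposition}

Exchanging the two products replaces $h$ by its inverse $k:=h^{-1}$. Every statement about $h$ therefore has a counterpart for $k$, which we use freely.

\subsection*{A Functional Equation}
Fix a smooth function $\chi$, the same for all models, with $\chi=1$ on $(-\infty,-2]$ and $\chi=0$ on $[-1,\infty)$. Our main objects are
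\[
H(\beta):=\int_{-\infty}^0\chi(s)h(s)e^{-\beta s}\,ds,\qquad K(\eta):=\int_{-\infty}^0\chi(w)k(w)e^{-\eta w}\,dw.
\]
They are holomorphic where the argument has real part below $1/2$, and they depend on the curve $b$ alone. For $\Re\beta<0$ and $\Re\eta<0$, Proposition \ref{prop:reg}(ii) and integration by parts give
\begin{equation}\label{eq:martin}
M(\beta,\eta):=\int_\Omega f\,e^{-\beta s-\eta w}\,ds\,dw=P(\beta,\eta)\int_\Omega u\,e^{-\beta s-\eta w}\,ds\,dw.
\end{equation}
So $M$ vanishes wherever $P$ does, which is the Martin kernel equation of \cite{CCMS}.

The set $\Omega':=(-\infty,0)^2\setminus\Omega$ has two thin unbounded ends, one along each axis. We write $\int_\Omega$ as the integral over $(-\infty,0)^2$ minus the integral over $\Omega'$, and we separate the two ends with $\chi$. This yields $M=M_0+M_1+M_2+M_3$, where
\begin{align*}
M_0(\beta,\eta)&:=\frac1{\beta\eta}-\frac{a_1}{(\beta-1)\eta}-\frac{a_2}{\beta(\eta-1)},\\
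M_1(\beta,\eta)&:=\int_{-\infty}^0\chi(s)g(s,\eta)e^{-\beta s}\,ds,\qquad g(s,\eta):=\int_0^{h(s)}f(s,w)e^{-\eta w}\,dw,\\
M_2(\beta,\eta)&:=\int_{-\infty}^0\chi(w)\Bigl(\int_0^{k(w)}f(s,w)e^{-\beta s}\,ds\Bigr)e^{-\eta w}\,dw,\\
M_3(\beta,\eta)&:=-\int_{\Omega'}\bigl(1-\chi(s)-\chi(w)\bigr)f\,e^{-\beta s-\eta w}\,ds\,dw.
\end{align*}
The last integrand vanishes outside a bounded part of $\Omega'$, so $M_3$ is entire. The functions $M_0$, $M_2$ and $M_3$ are bounded on sets where $\Re\beta$ is bounded, $|\Im\beta|\geq1$ and $\Re\eta\leq-1$.

Recall that $1-a_2=-1/m_0$. For every $J\geq2$, Taylor's formula in the upper limit of the integral $g$ gives
\begin{equation}\label{eq:taylor}
g(s,\eta)+\frac{h(s)}{m_0}=\sum_{i,j}\pi_{ij}(\eta)\,e^{is}h(s)^j+O\bigl(|h(s)|^{J+1}\bigr),\qquad s\leq-1.
\end{equation}
Here the sum runs over the integers $i\in\{0,1\}$ and $1\leq j\leq J$ with $i+j\geq2$. The $\pi_{ij}$ are polynomials, and
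\begin{equation}\label{eq:pi}
\pi_{11}=-a_1,\qquad\pi_{02}(\eta)=\frac{\eta-m_0-1}{2m_0}.
\end{equation}
The constant in the remainder is locally bounded in $\eta$. It is $O((1+|\eta|)^J)$ on $\{\Re\eta\leq0\}$, because $w\leq0$ in the integral. We put
\[
N(\beta,\eta):=M_1(\beta,\eta)+\frac{H(\beta)}{m_0},\qquad G:=m_0\,(M_0+N+M_2+M_3).
\]
Thus $N$ is the transform of \eqref{eq:taylor}, and $m_0M=G-H$. By \eqref{eq:martin} and Lemma \ref{lem:root}(i),
\begin{equation}\label{eq:functional}
H(\beta)=G\bigl(\beta,\eta_-(\beta)\bigr)
\end{equation}
in a strip $-\varepsilon_0<\Re\beta<0$, where $\varepsilon_0>0$ is so small that $\eta_-<0$ on $[-\varepsilon_0,0]$.

\subsection*{Analytic Continuation}
The right-hand side of \eqref{eq:taylor} is at least quadratic in the small quantities $e^s$ and $h$. Therefore $N$ can always be continued further than $H$, and \eqref{eq:functional} passes this gain back to $H$. To make this precise, let
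\[
\Pi_\gamma:=\{\beta\in\CC:\ \Re\beta<\gamma\},\qquad D_\gamma:=\Pi_\gamma\setminus[\tfrac12,\infty),\qquad\tfrac12\leq\gamma\leq\infty.
\]
We call $H$ \emph{$\gamma$-continuable} if it extends holomorphically to $D_\gamma$ and, for each $\gamma'<\gamma$, is bounded by a polynomial in $|\beta|$ on $\{\Re\beta\leq\gamma',\ |\Im\beta|\geq1\}$. We call $H$ \emph{$\gamma$-meromorphic} if, in addition, it extends meromorphically to $\Pi_\gamma$ with only simple poles. Both properties hold for $\gamma=1/2$, and both are preserved under increasing limits of $\gamma$. The following lemma is proved in Appendix \ref{app:gain}.

\begin{lemma}\label{lem:gain}
Let $\gamma'<\gamma$.
\begin{enumerate}[(i)]
\item Suppose that $H$ is $\gamma$-continuable. Then $H$ decays faster than any power as $|\Im\beta|\to\infty$, uniformly for $0\leq\Re\beta\leq\gamma'$. Moreover, $N$ extends holomorphically to $D_{\gamma+1/4}\times\CC$, and it is bounded by a polynomial in $|\eta|$ on $\{\Re\beta\leq\gamma'+\frac14,\ |\Im\beta|\geq1,\ \Re\eta\leq0\}$.
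\item Suppose that $H$ is $\gamma$-meromorphic. Then $h(s)=\sum_\lambda h_\lambda e^{\lambda s}+O(e^{\gamma's})$, where $\lambda\leq\gamma'$ runs over the poles of $H$ and $-h_\lambda$ is the residue at $\lambda$. On $\Pi_{\gamma'+1/4}\times\CC$, the function $N$ is the sum of a holomorphic function and finitely many terms $\pi(\eta)/(\lambda-\beta)$, with $\pi$ a polynomial and $\lambda\geq1$ real.
\end{enumerate}
\end{lemma}

The counterpart for $K$ describes $M_2$. If $K$ is $\gamma$-continuable, then $M_2$ is holomorphic on $\CC\times D_\gamma$. If $K$ is $\gamma$-meromorphic, then the only singular terms of $M_2$ on $\CC\times\Pi_\gamma$ have the form $\pi(\beta)/(\lambda-\eta)$ with $\lambda\geq1/2$, and they are locally finite in number.

\begin{proposition}\label{prop:cont}
The function $H$ is $p_1$-meromorphic, $K$ is $p_2$-meromorphic, and both are $\infty$-continuable. Equation \eqref{eq:functional} holds for all nonreal $\beta$.
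\end{proposition}
\begin{proof}
\emph{Step 1.} Let $\gamma_1$ and $\gamma_2$ be the largest numbers in $[1/2,\infty]$ such that $H$ is $\gamma_1$-meromorphic and $K$ is $\gamma_2$-meromorphic. We claim that
\begin{equation}\label{eq:stuck}
\gamma_1<p_1\quad\Longrightarrow\quad\eta_-(\gamma_1)\geq\gamma_2.
\end{equation}
Otherwise there is $\gamma\in(\gamma_1,p_1)$ with $\gamma<\gamma_1+\frac14$ and $\eta_-(\gamma)<\gamma_2$. By convexity and Lemma \ref{lem:root}(i), we have $\Re\eta_-<\gamma_2$ on the strip $-\varepsilon_0<\Re\beta<\gamma$. The right-hand side of \eqref{eq:functional} is then meromorphic on this strip by Lemma \ref{lem:gain}(ii). Its poles are real by Lemma \ref{lem:root}(iii), and its growth is polynomial by Lemmas \ref{lem:root}(ii) and \ref{lem:gain}(i).

The poles are also simple. Indeed, $\eta_-$ is convex and $\eta_-(0)<0$, so $\eta_-'(\beta)>0$ whenever $\beta>0$ and $\eta_-(\beta)\geq0$. Furthermore, the two factors of a denominator in $M_0$ never vanish together on $\mathcal E$. Hence $H$ is $\gamma$-meromorphic, and this contradiction proves \eqref{eq:stuck}.

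\emph{Step 2.} Suppose that $\gamma_1<p_1$. Then $\gamma_2\leq\eta_-(\gamma_1)<p_2$, and the counterpart of \eqref{eq:stuck} gives $\beta_-(\gamma_2)\geq\gamma_1$. Consider the points $\xi:=(\gamma_1,\eta_-(\gamma_1))$ and $\xi':=(\beta_-(\gamma_2),\gamma_2)$ of $\mathcal E$. The outer normal $\nu$ at $\xi$ has $\nu_2<0$, and $\nu\cdot\xi>0$ because the origin is inside $\mathcal E$. Both coordinates of $\xi$ are positive, so $\nu_1>0$. Consequently $\nu\cdot(\xi'-\xi)\geq0$, and strict convexity forces $\xi'=\xi$. But the outer normal at $\xi'$ has a negative first component. We conclude that $\gamma_1\geq p_1$, and likewise $\gamma_2\geq p_2$.

\emph{Step 3.} Let $l^*\geq1$ be the largest $l$ such that $H$ is $(c_1+lR_1)$-continuable and $K$ is $(c_2+lR_2)$-continuable. If $l^*<\infty$, choose $l>l^*$ with $|\rho|l<l^*$ and $(l-l^*)R_i\leq\frac14$ for $i=1,2$. Let $\beta$ be nonreal with $0\leq\Re\beta<c_1+lR_1$. Then $|\Re z|<l$, so Lemma \ref{lem:root} gives $\Re\eta_-(\beta)<c_2+l^*R_2$ and $\eta_-(\beta)\notin[0,\infty)$. By Lemma \ref{lem:gain}(i), the right-hand side of \eqref{eq:functional} is holomorphic at such points and has polynomial growth. Thus $H$ is $(c_1+lR_1)$-continuable. The same argument applies to $K$, which contradicts the choice of $l^*$. The last claim follows from the identity theorem.
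\end{proof}

\section{On the Optimal Boundary Near the Axes}\label{sec:axes}
The first pole of $H$ gives the rate at which a small second source of revenue lowers the one-product threshold.

\begin{proposition}\label{prop:slope}
The smallest pole of $H$ is $1$, and for some $\varepsilon>0$ we have
\begin{equation}\label{eq:kappa}
h(s)=\kappa e^s+O\bigl(e^{(1+\varepsilon)s}\bigr),\qquad\kappa:=-\frac{a_1m_0}{m_1}<0.
\end{equation}
Consequently,
\begin{equation}\label{eq:slopes}
b'(0+)=-\frac{Q_1}{Q_2}\,\frac{1+m_0}{m_1},\qquad b'(x^*-)=-\frac{Q_1}{Q_2}\,\frac{n_1}{1+n_0}.
\end{equation}
\end{proposition}
\begin{proof}
We have $\eta_-<0$ on $[0,1]$, and the poles of $N$ satisfy $\lambda\geq1$. By \eqref{eq:functional}, $H$ has no pole in $[1/2,1)$. Since $p_1>1$, Lemma \ref{lem:gain}(ii) gives $h=O(e^s)$. Then $N$ is holomorphic on $\Pi_2\times\CC$ by \eqref{eq:taylor}. The residue of $H$ at $1$ therefore comes from the second term of $M_0$ alone, and it equals $a_1m_0/m_1$. This proves \eqref{eq:kappa}. The first formula in \eqref{eq:slopes} follows from $b'(0+)=\kappa y^*/x^*$ and \eqref{eq:thresholds}, and the second follows by symmetry.
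\end{proof}

\subsection*{The Branch Point}
Define $\Gamma(\zeta):=G(p_1-\zeta^2,\varphi(\zeta))$. Since $\varphi(0)<p_2$ and $\varphi'(0)\neq0$, Proposition \ref{prop:cont} and Lemma \ref{lem:gain}(ii) show that $\Gamma$ is meromorphic near $0$, with a pole of order at most two. Splitting $\Gamma$ into its even and odd parts, we obtain from \eqref{eq:functional} that
\begin{equation}\label{eq:AB}
H(\beta)=A(\beta)+\frac{B(\beta)}{\sqrt{p_1-\beta}}
\end{equation}
in a disc around $p_1$, slit along $[p_1,\infty)$. Here $B$ is holomorphic in the whole disc, and so is $A$ apart from at most a simple pole at $p_1$.

We show next that $B$ cannot vanish identically. If it did, a finite exponential sum would satisfy the value-matching and smooth-fit conditions along a curve. The following lemma, proved in Appendix \ref{app:exp}, rules this out.

\begin{lemma}\label{lem:exp}
Let $\mathcal V$ consist of $(0,0)$, $(1,0)$, $(0,1)$ and finitely many points of $\mathcal E\cap\{\beta\geq0\}$, at least one of which has $\beta>1$. Let $U(\mathbf z)=\sum_{v\in\mathcal V}C_ve^{v\cdot\mathbf z}$, with all $C_v\neq0$. Then every point of the set $\{\mathbf z\in\CC^2:\ U(\mathbf z)=0,\ \nabla U(\mathbf z)=0\}$ is isolated.
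\end{lemma}

\begin{proposition}\label{prop:branch}
The function $B$ in \eqref{eq:AB} is not identically zero. In particular, the restriction of $H$ to the upper half-plane has no meromorphic extension to a neighborhood of $p_1$.
\end{proposition}
\begin{proof}
The second claim follows from the first, since $\sqrt{p_1-\beta}$ has no such extension. Suppose that $B\equiv0$, so that $\Gamma$ is even near $0$.

\emph{Step 1: $H$ is $\infty$-meromorphic.} Assume that $H$ is $\gamma$-meromorphic for some finite $\gamma\geq p_1$. For imaginary $\zeta\neq0$ the number $\varphi(\zeta)$ is nonreal, and $M_2$ is holomorphic on $\CC\times D_\infty$. By Lemma \ref{lem:gain}(ii), $\Gamma$ is therefore meromorphic near the segment of imaginary $\zeta$ with $p_1-\zeta^2<\gamma+\frac14$, and its poles on this segment other than $0$ are simple. By the identity theorem, $\Gamma$ is even there. It thus defines a meromorphic function of $\beta=p_1-\zeta^2$ near $[p_1,\gamma+\frac14)$, with simple poles. By \eqref{eq:functional}, this function equals $H$ off the real axis. Hence $H$ is $(\gamma+\frac14)$-meromorphic, and the claim follows by induction.

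By Lemma \ref{lem:gain}(ii) and Proposition \ref{prop:slope}, $h$ now has an asymptotic series $\hat h=\sum_{\lambda\geq1}h_\lambda e^{\lambda s}$ to all orders, with $h_1=\kappa$. Let $\Sigma\subset\{0\}\cup[1,\infty)$ be the additive semigroup generated by $0$ and the exponents of $\hat h$. It has finitely many points in each bounded interval. By \eqref{eq:taylor}, $g(s,\eta)$ has the asymptotic series $\sum_{\lambda\in\Sigma}g_\lambda(\eta)e^{\lambda s}$ obtained by substituting $\hat h$ for $h$. The polar part of $M_1$ at $\beta=\lambda$ is $g_\lambda(\eta)/(\lambda-\beta)$.

\emph{Step 2: vanishing of residues.} By \eqref{eq:functional}, the meromorphic function $M(p_1-\zeta^2,\varphi(\zeta))$ vanishes near the imaginary axis. At imaginary $\zeta\neq0$, only $M_1$ can contribute a pole to it. At $\zeta=0$, only $M_1$ can contribute a double pole. Therefore
\begin{equation}\label{eq:vanish}
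g_\lambda(\eta)=0\qquad\text{whenever }\lambda\in\Sigma,\ \lambda\geq p_1\text{ and }P(\lambda,\eta)=0.
\end{equation}

\emph{Step 3: a formal solution.} We work with formal series $U=\sum_{\lambda\in\Sigma}U_\lambda(w)e^{\lambda s}$ whose coefficients are entire. The substitution $w=\hat h(s)$ is defined by Taylor expansion at $w=0$, and it obeys the chain rule. There is a unique such series with
\begin{equation}\label{eq:cauchy}
P(\partial_s,\partial_w)U=f,\qquad U(s,\hat h(s))=\partial_wU(s,\hat h(s))=0.
\end{equation}
Indeed, the first equation says that $P(\lambda,\partial_w)U_\lambda$ equals $1-a_2e^w$ for $\lambda=0$, equals $-a_1$ for $\lambda=1$, and vanishes otherwise. The other two prescribe $U_\lambda(0)$ and $U_\lambda'(0)$ in terms of the coefficients of lower index. The chain rule gives $\partial_sU(s,\hat h(s))=0$ as well. Note that
\begin{equation}\label{eq:U0}
U_0(0)=U_0'(0)=0,\qquad U_0''(0)=\frac{2}{m_0\sigma_2^2}\neq0.
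\end{equation}

Let $Z(s):=\int_0^{\hat h(s)}U(s,w)e^{-\eta w}\,dw$. We multiply the first equation in \eqref{eq:cauchy} by $e^{-\eta w}$ and integrate from $0$ to $\hat h(s)$. After integration by parts, all terms at the upper limit vanish, and we get
\[
\sum_\lambda g_\lambda(\eta)e^{\lambda s}=P(\partial_s,\eta)Z+\bigl(\mu_2+\rho\sigma_1\sigma_2\partial_s+\tfrac12\sigma_2^2\eta\bigr)U(s,0)+\tfrac12\sigma_2^2\,\partial_wU(s,0).
\]
Let $\eta'$ and $\eta''$ be the roots of $P(\lambda,\cdot)$, in either order. Their sum is $-2(\mu_2+\rho\sigma_1\sigma_2\lambda)/\sigma_2^2$. Taking $\eta=\eta'$ and comparing the coefficients of $e^{\lambda s}$, we find
\[
g_\lambda(\eta')=\tfrac12\sigma_2^2\bigl(U_\lambda'(0)-\eta''U_\lambda(0)\bigr).
\]
For $\lambda>p_1$ the roots are distinct, so \eqref{eq:vanish} gives $U_\lambda(0)=U_\lambda'(0)=0$, and $U_\lambda\equiv0$. For $\lambda=p_1$ they coincide, and \eqref{eq:vanish} gives $U_\lambda(w)=U_\lambda(0)e^{\eta'w}$. For $0\leq\lambda<p_1$ they are real and distinct. It follows that
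\[
U(s,w)=\frac1r-\frac{a_1}{\delta_1}e^s-\frac{a_2}{\delta_2}e^w+\sum_vC_ve^{v\cdot(s,w)},
\]
where the sum is finite, $C_v\neq0$, and $v\in\mathcal E\cap\{\beta\geq0\}$.

At least one $v$ has $\beta>1$. Otherwise $U=U_0+e^sU_1$, and $U_0(\hat h)=(U-\partial_sU)(s,\hat h)=0$. This is impossible, because $U_0(\hat h)$ has the nonzero leading term $\frac12U_0''(0)\kappa^2e^{2s}$.

\emph{Step 4: convergence.} Regard the finitely many monomials $e^{\lambda s}$, $\lambda>0$, that occur in $U$ as independent small variables. By \eqref{eq:U0} and the implicit function theorem, the equation $\partial_wU=0$ has a solution $w$ that is a convergent power series in these variables, without constant term. By \eqref{eq:U0} again, this equation has only one formal solution with positive exponents. Hence $\hat h$ converges absolutely for all sufficiently negative $s$, and the formal identities of Step 3 become identities between functions. So $U$ and $\nabla U$ vanish along the graph of $\hat h$, which contradicts Lemma \ref{lem:exp}.
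\end{proof}

\begin{theorem}\label{thm:asym}
Let Assumption \ref{ass} hold, and let $p_1>1$ be given by \eqref{eq:p}. There are a finite set $\Lambda\subset(1,p_1]$, real numbers $b_\lambda$, an integer $j\geq0$ and a constant $C\neq0$ such that, as $x\downarrow0$,
\[
b(x)=y^*-\frac{Q_1}{Q_2}\frac{1+m_0}{m_1}\,x+\sum_{\lambda\in\Lambda}b_\lambda x^\lambda+\bigl(C+o(1)\bigr)\frac{x^{p_1}}{|\log x|^{j+1/2}}.
\]
In particular, although $b$ is analytic on $(0,x^*)$, it is not of class $C^n$ up to $x=0$ for any integer $n>p_1$. The symmetric statement holds for the inverse of $b$ at $y=0$, with $p_2$ in place of $p_1$.
\end{theorem}
\begin{proof}
For $s\leq-2$, Fourier inversion gives $h(s)=\frac1{2\pi\mathrm i}\int_{\Re\beta=0}H(\beta)e^{\beta s}\,d\beta$. By Proposition \ref{prop:cont} and Lemma \ref{lem:gain}(i), we may move the contour to $\Re\beta=p_1+\varepsilon$, for small $\varepsilon>0$, with a loop around $[p_1,p_1+\varepsilon]$. By \eqref{eq:AB}, only finitely many poles are crossed, and
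\[
h(s)=\sum_{1\leq\lambda\leq p_1}h_\lambda e^{\lambda s}+\frac{e^{p_1s}}{\pi}\int_0^\varepsilon\frac{B(p_1+q)}{\sqrt q}\,e^{qs}\,dq+O\bigl(e^{(p_1+\varepsilon)s}\bigr).
\]
By Proposition \ref{prop:branch}, $B$ vanishes at $p_1$ to some finite order $j\geq0$. The integral is then equivalent to a nonzero multiple of $|s|^{-j-1/2}$. It remains to expand the exponential in $b(x)=y^*\exp h(\log(x/x^*))$.
\end{proof}

\begin{remark}
For $r=0.1$, $\alpha_1=\alpha_2=0.03$, $\sigma_1=\sigma_2=0.15$, $\rho=0$, $Q_1=5$ and $Q_2=10$, our formulas give $b'(0+)\approx-0.712$, $b'(x^*-)\approx-0.351$ and $p_1\approx2.37$. By \eqref{eq:slopes}, the boundary always meets both axes transversally. In this respect it differs from the parabola with vertex $(x^*,0)$ that initializes the numerical scheme in \cite[Section 6]{DF}.
\end{remark}

\section{Identification Analysis}\label{sec:ident}
The quadratic terms in \eqref{eq:taylor} carry the branch point of $H$ from $p_1$ to $p_1+1$. The next lemma computes the factor with which it reappears.

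\begin{lemma}\label{lem:echo}
The function
\[
H(\beta)-\kappa\bigl(\eta_-(\beta)+m_1-m_0-1\bigr)H(\beta-1),\qquad\Im\beta>0,
\]
extends meromorphically to a neighborhood of $p_1+1$.
\end{lemma}
\begin{proof}
Let $\varepsilon\in(0,1/2)$ be small. By Lemma \ref{lem:gain}(ii) and Propositions \ref{prop:cont} and \ref{prop:slope}, there is a finite sum $T$ of real exponentials such that $h-T=O(e^{(p_1-\varepsilon)s})$, and both $h$ and $T$ equal $\kappa e^s+O(e^{(1+2\varepsilon)s})$. Up to errors $O(e^{(p_1+1+\varepsilon)s})$, we then have
\[
h^2=T^2+2\kappa e^s(h-T),\qquad e^{is}h^j=e^{is}T^j\quad\text{if }i+j\geq3.
\]
We insert this in \eqref{eq:taylor} with a large $J$. Up to the same error, locally uniformly in $\eta$, the right-hand side becomes $\ell(\eta)e^sh(s)$ plus a finite sum of real exponentials with polynomial coefficients in $\eta$. By \eqref{eq:pi} and \eqref{eq:kappa},
\[
\ell(\eta)=\pi_{11}+2\kappa\,\pi_{02}(\eta)=\frac{\kappa}{m_0}\,(\eta+m_1-m_0-1).
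\]
Hence $N(\beta,\eta)-\ell(\eta)H(\beta-1)$ extends meromorphically to $\Pi_{p_1+1+\varepsilon}\times\CC$, with poles only on finitely many lines $\{\beta=\lambda\}$.

From the upper half-plane, $\eta_-$ extends holomorphically to a disc around $p_1+1$, where it takes nonreal values. By Proposition \ref{prop:cont}, $M_0+M_2+M_3$ is holomorphic at the corresponding points $(\beta,\eta_-(\beta))$. The claim now follows from \eqref{eq:functional}.
\end{proof}

We can now solve the inverse investment problem. All objects of a second model carry a tilde.

\begin{theorem}\label{thm:main}
Consider two models that satisfy Assumption \ref{ass}. The following statements are equivalent.
\begin{enumerate}[(i)]
\item The boundaries $b$ and $\tilde b$ agree on a set with an accumulation point in $(0,x^*)$.
\item The boundaries $b$ and $\tilde b$ agree on $\R_+$.
\item We have $\rho=\tilde\rho$ and, for $i=1,2$,
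\[
\frac{\alpha_i}{r}=\frac{\tilde\alpha_i}{\tilde r},\qquad\frac{\sigma_i^2}{r}=\frac{\tilde\sigma_i^2}{\tilde r},\qquad\frac{Q_i}{rI}=\frac{\tilde Q_i}{\tilde r\tilde I}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We saw in Section \ref{sec:problem} that (iii) implies (ii), and (ii) clearly implies (i).

Assume (i). At the accumulation point we have $\tilde b=b>0$, so this point also lies in $(0,\tilde x^*)$. By Proposition \ref{prop:reg}(iii), $b=\tilde b$ on $(0,x^*\wedge\tilde x^*)$. Continuity gives $x^*=\tilde x^*$ and $y^*=\tilde y^*$, and (ii) follows.

Assume (ii). Then $h=\tilde h$, and hence $H=\tilde H$ and $\kappa=\tilde\kappa$. By Propositions \ref{prop:cont} and \ref{prop:branch}, $p_1$ is the largest $\gamma$ such that $H$ extends meromorphically to $\Pi_\gamma$. Therefore $p_1=\tilde p_1$. Put
\[
\Delta(\beta):=\bigl(\eta_-(\beta)+m_1-m_0\bigr)-\bigl(\tilde\eta_-(\beta)+\tilde m_1-\tilde m_0\bigr).
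\]
From the upper half-plane, $\Delta$ extends holomorphically to a neighborhood of $p_1+1$. We apply Lemma \ref{lem:echo} to both models and subtract. Since $\kappa\neq0$, the product $\Delta(\beta)H(\beta-1)$ extends meromorphically to such a neighborhood. If $\Delta\not\equiv0$, the same is true of $H(\beta-1)$, contrary to Proposition \ref{prop:branch}.

Thus $\Delta$ vanishes on the upper half-plane, and by continuity on $[0,1]$. Since $\eta_-(1)=-m_1$, the equation $\Delta(1)=0$ gives $m_0=\tilde m_0$. Then $\Delta(0)=0$ gives $m_1=\tilde m_1$. Hence $\eta_-=\tilde\eta_-$ on $[0,1]$, so the ellipses $\mathcal E$ and $\tilde{\mathcal E}$ share an arc. It follows that $P$ and $\tilde P$ are proportional, and their values at the origin show that $P/r=\tilde P/\tilde r$. The coefficients of this polynomial determine $\sigma_i^2/r$, $\rho$ and $\alpha_i/r$. They also determine $m_0$ and $n_0$, and \eqref{eq:thresholds} then yields $Q_i/(rI)$.
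\end{proof}

\begin{remark}
The condition $|\rho|<1$ cannot simply be dropped. If $\rho=1$, $\alpha_1=\alpha_2$ and $\sigma_1=\sigma_2$, then $Q_1X+Q_2Y$ is a geometric Brownian motion. The boundary is then the segment $Q_1x+Q_2y=rI(1+1/n_0)$, which confounds drift and volatility as in Section \ref{sec:bench}.
\end{remark}

\begin{corollary}
Consider the analogous problem with $d\geq2$ products and payoff $\sum_{i=1}^dQ_ix_i/(r-\alpha_i)-I$. Assume that $r$, $I$ and all $Q_i$ and $\sigma_i$ are positive, that all $\alpha_i<r$, and that all pairwise correlations lie in $(-1,1)$. Then the stopping region in $\R_+^d$ determines the correlation matrix and all the ratios $\alpha_i/r$, $\sigma_i^2/r$ and $Q_i/(rI)$. If one ratio $Q_i/I$ is known as well, then $r$ and all $\alpha_i$ and $\sigma_i$ are determined.
\end{corollary}
\begin{proof}
A price that starts at zero stays there. The intersection of the stopping region with a coordinate plane is therefore the stopping region of a two-product problem, and Theorem \ref{thm:main} applies to each pair of products.
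\end{proof}

\subsection*{Recovery from Endpoints and Tangents}
For independent prices, and if only the drifts and volatilities are unknown, no analytic continuation is needed to recover them.

\begin{proposition}\label{prop:linear}
Let $\rho=0$, and let $r,I,Q_1,Q_2$ be known. Compute $m_0,n_0,m_1,n_1$ from $x^*$, $y^*$, $b'(0+)$ and $b'(x^*-)$ by \eqref{eq:thresholds} and \eqref{eq:slopes}. Then $(\alpha_1,\alpha_2,\sigma_1^2,\sigma_2^2)$ is the unique solution of the linear system
\begin{align*}
\tfrac12n_0(n_0+1)\sigma_1^2-n_0\alpha_1&=r, & \tfrac12n_1(n_1+1)\sigma_1^2-n_1\alpha_1+\alpha_2&=r,\\
\tfrac12m_0(m_0+1)\sigma_2^2-m_0\alpha_2&=r, & \tfrac12m_1(m_1+1)\sigma_2^2-m_1\alpha_2+\alpha_1&=r.
\end{align*}
\end{proposition}
\begin{proof}
The system says that $P$ vanishes at $(-n_0,0)$, $(0,-m_0)$, $(-n_1,1)$ and $(1,-m_1)$. These are four distinct points of an ellipse, so the polynomials of degree at most two that vanish at them form a two-dimensional space. This space contains $P$, which has no $\beta\eta$ term. It also contains
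\[
(m_0\beta+n_0\eta+m_0n_0)\bigl((1+m_1)\beta+(1+n_1)\eta+m_1n_1-1\bigr),
\]
which has one. Hence $P$ is its only element with no $\beta\eta$ term and with constant term $r$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
Under Assumption \ref{ass}, the two-product investment boundary determines the model up to the unit of time and a common scaling of $Q_1$, $Q_2$ and $I$. The comparative statics effects of drifts, volatilities and discounting can therefore offset each other on a single axis, but not along an arc. The proof uses the logarithmic singularity of Theorem \ref{thm:asym}, which is present for every admissible choice of parameters.

Theorem \ref{thm:main} is a uniqueness result for exact data. We give no stability estimate, and since the proof uses analytic continuation, it does not by itself provide an estimator for noisy observations. We have also not determined the integer $j$ or the constant $C$ in Theorem \ref{thm:asym}. Finally, it would be interesting to know whether the same rigidity holds in the model with several cost factors of \cite{CS}.

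\appendix
\section{Proof of Proposition \ref{prop:reg}}\label{app:reg}
\emph{Shape of the Boundary.} As a supremum of affine functions, $V$ is convex. The discounted prices are nonnegative supermartingales, so
\[
0\leq V(x',y')-V(x,y)\leq F(x',y')-F(x,y)\qquad\text{for }x'\geq x,\ y'\geq y.
\]
Thus $V-F$ is nonnegative, convex, continuous and nonincreasing in each variable. Its zero set $\mathcal S$ is closed and convex, and it is the epigraph of $b$. It meets the axes in $[x^*,\infty)$ and $[y^*,\infty)$. Hence $b$ is convex, nonincreasing and lower semicontinuous, and it is positive exactly on $[0,x^*)$. This proves (i).

By Section \ref{sec:bench}, $(V-F)(0,y)\geq c(y^*-y)^2$ for some $c>0$ and all $y\in[y^*/2,y^*]$. For small $x$ we therefore have
\[
0=(V-F)(x,b(x))\geq c\,(y^*-b(x))^2-Q_1x/\delta_1,
\]
and so $h(s)=O(e^{s/2})$.

\emph{The Equation.} Let $\xi_t$ be the vector of logarithmic prices. Since $(\mathcal L-r)F=rIf$, Dynkin's formula gives $u(\xi_0)=\sup_\tau\E\int_0^\tau e^{-rt}f(\xi_t)\,dt$. We compare a stopping time $\tau$ with $\tau\vee\varepsilon$ and use the Markov property at time $\varepsilon$. This yields
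\[
\E\int_0^\varepsilon e^{-rt}f(\xi_t)\,dt\leq u(\xi_0)-e^{-r\varepsilon}\E[u(\xi_\varepsilon)]\leq\E\int_0^\varepsilon e^{-rt}f^+(\xi_t)\,dt.
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we get $f\leq P(\partial_s,\partial_w)u\leq f^+$ in the sense of distributions. Hence $u\in W^{2,q}_{\mathrm{loc}}$ for all finite $q$. On $\Omega$ we have $P(\partial_s,\partial_w)u=f$, because $(\mathcal L-r)V=0$ in the continuation region (cf.\ Peskir and Shiryaev \cite[Chapter III]{PS}). On $\{u=0\}$ the first and second derivatives of $u$ vanish a.e. This proves the equation in (ii). It also shows that $f\leq0$ on $\{u=0\}$, since this set is the closure of its interior.

Both $u$ and $f\one_\Omega$ are bounded, so interior estimates show that $\nabla u$ is bounded and H\"older continuous. By the convexity of $V$, the matrix $D^2u-\operatorname{diag}(\partial_su,\partial_wu)$ is positive semidefinite. By the equation, the trace of its product with the covariance matrix is bounded. As the covariance matrix is positive definite, $D^2u$ is bounded. This proves (ii).

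\emph{Analyticity.} We have $f<0$ on $\partial\Omega$. Indeed, on the smooth domain $\{f>0\}\subset\Omega$ the function $u$ is a positive supersolution. If $f$ vanished at a point of $\partial\Omega$, Hopf's lemma would give $\nabla u\neq0$ there, although this is a minimum point of $u$.

We now use two classical results, in the same way as \cite[Proposition 3.6]{KJO}. Let $v\geq0$ be $C^{1,1}$ near a point of $\partial\{v>0\}$ at which $\{v=0\}$ has positive density. Suppose that $\Delta v$ agrees on $\{v>0\}$ with a function that is positive and H\"older continuous near this point. Then $\partial\{v>0\}$ is locally $C^1$, and $v$ is $C^2$ up to it from $\{v>0\}$ (Caffarelli \cite[Theorem 3]{Ca}). If $v$ also solves on $\{v>0\}$ a linear elliptic equation with analytic coefficients and a nonvanishing analytic right-hand side, then $\partial\{v>0\}$ is locally analytic (Kinderlehrer and Nirenberg \cite[Theorem $1'$]{KN}).

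In our case $\{u=0\}$ contains a quadrant at each point of $\partial\Omega$. Let $\mathcal A$ be the second-order part of $-P(\partial_s,\partial_w)$. On $\Omega$ we have $\mathcal Au=ru-\mu_1\partial_su-\mu_2\partial_wu-f$, and the right-hand side is H\"older continuous and positive near $\partial\Omega$. A linear change of variables turns $\mathcal A$ into the Laplacian. So $\partial\Omega$ is an analytic curve. Since $h$ is locally Lipschitz, it is analytic. Moreover, if $\nu$ is the unit normal and $\mathcal A(\nu)$ is the quadratic form of $\mathcal A$, then
\begin{equation}\label{eq:hess}
D^2u=-\frac{f}{\mathcal A(\nu)}\,\nu\otimes\nu\qquad\text{on }\partial\Omega,
\end{equation}
as a limit from $\Omega$.

\emph{Uniform Bounds.} Convexity gives $0\leq-xb'(x)\leq y^*-b(x)$, so $h'(s)\to0$ as $s\to-\infty$. For the higher derivatives we use the following estimate of De Silva and Savin \cite[Theorems 2.4 and 3.1]{DS}. Let $q\geq1$ be an integer, let $D$ be the part of the unit disc below a $C^{q,1/2}$ graph through the origin, and let $\mathcal M$ be an elliptic operator with constant coefficients. Suppose that $\mathcal M\phi=0$, $\phi>0$ and $\mathcal Mv=\psi$ in $D$, that $\phi$ and $v$ vanish on the graph, and that $\phi=1$ at a fixed interior point. Then, on the part of $D$ in a smaller disc,
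\begin{equation}\label{eq:DS}
\|v/\phi\|_{C^{q,1/2}}\leq C\bigl(\|v\|_{L^\infty(D)}+\|\psi\|_{C^{q-1,1/2}(D)}\bigr).
\end{equation}
The smaller disc and the constant depend only on $q$ and on bounds for the graph, the coefficients and the ellipticity.

Fix $j\geq2$, and suppose that $L(s):=\sum_{i=2}^j|h^{(i)}(s)|^{1/(i-1)}$ is unbounded on $(-\infty,-1]$. Choose $s_n'\to-\infty$ with $L(s_n')\to\infty$, and let $s_n$ maximize $(1-|s-s_n'|)L(s)$ on $|s-s_n'|\leq1$. Then $L_n:=L(s_n)\to\infty$, and $L\leq2L_n$ on $|s-s_n|\leq2/L_n$ for large $n$. Set
\[
h_n(s):=L_n\bigl(h(s_n+s/L_n)-h(s_n)\bigr),\qquad u_n(s,w):=L_n^2\,u\bigl(s_n+s/L_n,\ h(s_n)+w/L_n\bigr).
\]
The functions $h_n$ are bounded in $C^j[-2,2]$ and tend to $0$ in $C^1[-2,2]$. They satisfy
\begin{equation}\label{eq:norm}
\sum_{i=2}^j|h_n^{(i)}(0)|^{1/(i-1)}=1.
\end{equation}

The derivatives $\partial_su_n$ and $\partial_wu_n$ vanish on the graph of $h_n$, and by (ii) they are uniformly bounded on bounded sets. Below the graph they solve equations $\mathcal M_nv=\psi_n$. Here $\mathcal M_n$ has principal part $\mathcal A$ and bounded constant coefficients, and $\psi_n$ is locally bounded in every $C^q$, uniformly in $n$. Let $\phi_n$ solve $\mathcal M_n\phi_n=0$ below the graph in the disc of radius $2$, with data $0$ on the graph and a positive constant on the circle, normalized by $\phi_n(0,-\frac12)=1$. By the boundary Schauder estimates, $\nabla\phi_n$ is uniformly bounded near the origin.

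By \eqref{eq:DS} with $q=j-1$, the quotients $\partial_su_n/\phi_n$ and $\partial_wu_n/\phi_n$ are bounded in $C^{j-1,1/2}$ near the origin. Since $f(s,h(s))\to-1/m_0$, formula \eqref{eq:hess} shows that on the graph the second quotient is bounded away from zero, and that the ratio of the first to the second is $-h_n'$. So $h_n$ is bounded in $C^{j,1/2}$ near $0$, and it tends to $0$ in $C^j$ there. This contradicts \eqref{eq:norm} and completes the proof of (iii).\qed

\section{Proof of Lemma \ref{lem:gain}}\label{app:gain}
We may assume that $\gamma$ is finite. Fix $\gamma''$ with $\gamma'\vee\frac14<\gamma''<\gamma$.

(i) All derivatives of $\chi h$ are bounded by Proposition \ref{prop:reg}(iii). Integration by parts shows that $H$ decays faster than any power on the line $\Re\beta=-1$. We now use Lindel\"of's theorem (cf.\ Titchmarsh \cite[Section 5.65]{Ti}). If a holomorphic function of polynomial growth in a closed vertical half-strip is $O(|\beta|^{q_1})$ on one side and $O(|\beta|^{q_2})$ on the other, then it is uniformly $O(|\beta|^{q(\Re\beta)})$, where $q$ interpolates $q_1$ and $q_2$ affinely. We apply this on $\{-1\leq\Re\beta\leq\gamma'',\ \pm\Im\beta\geq1\}$ with $q_1$ arbitrarily negative, and we obtain the claimed decay. As $\gamma'<\gamma$ was arbitrary, the decay also holds up to $\Re\beta=\gamma''$.

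Let $\varepsilon>0$. In the inversion formula $\chi(s)h(s)=\frac1{2\pi\mathrm i}\int_{\Re\beta=0}H(\beta)e^{\beta s}\,d\beta$, we deform the contour into the two rays $\{\Re\beta=\gamma'',\ |\Im\beta|\geq\varepsilon\}$ and the polygonal path through $\gamma''-\mathrm i\varepsilon$, $\frac14-\mathrm i\varepsilon$, $\frac14+\mathrm i\varepsilon$ and $\gamma''+\mathrm i\varepsilon$. This gives
\begin{equation}\label{eq:T}
h(s)=T(s)+O(e^{\gamma''s}),\qquad T(s)=\int e^{\lambda s}\,\vartheta(d\lambda),\qquad s\leq-1,
\end{equation}
where $\vartheta$ is a finite complex measure with compact support in $\{\Re\lambda\geq\frac14,\ |\Im\lambda|\leq\varepsilon\}$.

Take $J\geq2$ in \eqref{eq:taylor} with $(J+1)/2\geq\gamma+\frac14$. Both $h$ and $T$ are $O(e^{s/4})$, and $i+j\geq2$ in each term. Therefore
\[
g(s,\eta)+\frac{h(s)}{m_0}=\sum_{i,j}\pi_{ij}(\eta)\,e^{is}T(s)^j+O\bigl(e^{(\gamma''+1/4)s}\bigr).
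\]
The remainder is entire in $\eta$. Its constant is locally bounded in $\eta$, and polynomially bounded on $\{\Re\eta\leq0\}$. Its transform is thus holomorphic on $\Pi_{\gamma''+1/4}\times\CC$ and satisfies the required bound.

Each function $e^{is}T^j$ has the same form as $T$, with a translated convolution power of $\vartheta$ in place of $\vartheta$. That measure is compactly supported in $S_\varepsilon:=\{\Re\lambda\geq\frac12,\ |\Im\lambda|\leq J\varepsilon\}$. Furthermore,
\[
\int_{-\infty}^0\chi(s)e^{(\lambda-\beta)s}\,ds=\frac1{\lambda-\beta}-\int_{-2}^0(1-\chi(s))e^{(\lambda-\beta)s}\,ds,
\]
and the last integral is entire in $\beta$ and bounded on left half-planes. Hence $N$ extends holomorphically to $(\Pi_{\gamma''+1/4}\setminus S_\varepsilon)\times\CC$, with the required bound once $J\varepsilon<1$. Since $J$ does not depend on $\varepsilon$, we may let $\varepsilon\downarrow0$ and $\gamma''\uparrow\gamma$.

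(ii) Choose $\gamma''$ so that it is not a pole, and move the contour to the whole line $\Re\beta=\gamma''$. By the residue theorem, \eqref{eq:T} holds with $T=\sum h_\lambda e^{\lambda s}$, where the sum is over the poles in $[\frac12,\gamma'')$. Each $e^{is}T^j$ is now a finite sum of exponentials with real exponents $\lambda\geq1$, and the computation in (i) gives the claim.\qed

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}
We argue with the convex hull of the exponents, as is customary for exponential sums (cf.\ Ritt \cite{Ri}).

\emph{Exceptional Directions.} Call a unit vector $\nu\in\R^2$ exceptional if $v\mapsto v\cdot\nu$ attains its maximum over $\mathcal V$ at three or more points. These points are collinear. A middle one cannot lie on $\mathcal E$, because the points of $\mathcal E$ are extreme points of its convex hull, which contains $\mathcal V$.

If a middle point is $(0,0)$ or $(0,1)$, then $\mathcal V\subset\{\beta\geq0\}$ forces $\nu=(-1,0)$. Otherwise $(1,0)$ lies in the relative interior of an edge of the convex hull of $\mathcal V$. This determines $\nu$, and $\nu\neq(1,0)$ because some exponent has $\beta>1$. So there are at most two exceptional directions, and they are not opposite. We can therefore fix a unit vector $\omega$ such that $\omega\cdot\nu<0$ for every exceptional $\nu$, and such that the numbers $v\cdot\omega^\perp$, $v\in\mathcal V$, are distinct.

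\emph{A Bound on the Singular Set.} Let $\mathcal Z:=\{U=0,\ \nabla U=0\}$. We claim that, for each $c\in\R$, the vector $\Re\mathbf z$ is bounded on $\{\mathbf z\in\mathcal Z:\ \omega\cdot\Re\mathbf z\geq c\}$. Otherwise there are points $\mathbf z_n$ in this set with $|\Re\mathbf z_n|\to\infty$ and $\Re\mathbf z_n/|\Re\mathbf z_n|\to\nu$. Then $\omega\cdot\nu\geq0$, so $\nu$ is not exceptional.

Divide the numbers $C_ve^{v\cdot\mathbf z_n}$ by the largest of their moduli. Along a subsequence they converge to limits $t_v$, not all zero. Only the maximizers of $v\cdot\nu$ can have $t_v\neq0$, and there are at most two of them. But $\mathbf z_n\in\mathcal Z$ gives $\sum t_v=0$ and $\sum t_vv=0$, which forces all $t_v$ to vanish. This proves the claim.

\emph{The Maximum Principle.} Suppose that the set $\mathcal Z_1$ of non-isolated points of $\mathcal Z$ is nonempty. It is then a closed analytic set of pure dimension one. By the claim, $c^*:=\sup_{\mathcal Z_1}\omega\cdot\Re\mathbf z$ is finite, and a maximizing sequence $\mathbf z_n\in\mathcal Z_1$ has bounded real parts. Along a subsequence, $U(\mathbf z_n+\cdot)$ converges locally uniformly to an exponential sum $U_\infty$ with the same exponents and nonzero coefficients.

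By the choice of $\omega$, the function $\zeta\mapsto U_\infty(\zeta\omega^\perp)$ is not identically zero. Hence there are $R,\varepsilon>0$ such that, for all large $n$,
\[
U(\mathbf z_n+\zeta\omega^\perp+\zeta'\omega)\neq0\qquad\text{for }|\zeta|=R,\ |\zeta'|\leq\varepsilon.
\]
Consider the part of $\mathcal Z_1$ on which these coordinates satisfy $|\zeta|<R$ and $|\zeta'|<\varepsilon$. It contains $\mathbf z_n$. Its projection to the disc $|\zeta'|<\varepsilon$ is proper and has finite fibers. The image is therefore closed and open, so it is the whole disc. Taking $\zeta'=\varepsilon/2$, we get $c^*\geq\omega\cdot\Re\mathbf z_n+\varepsilon/2$, which is false for large $n$.\qed

\end{document}
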